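# Necessary and sufficient spectral conditions for multiply constrained extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I,J_1,\dots,J_n$ be twice differentiable on a real Hilbert space, and let $y$ be a point satisfying the constraints $J_i=0$ whose Lagrange multipliers form a nonempty affine space of dimension $d$. We prove that the first two derivatives at $y$ force a strong constrained local minimum if and only if a test of Maddocks–Vogel type holds, with $k$ extra linear constraints, along a closed $k$-dimensional family of multipliers on which these constraints have nonzero top Stiefel–Whitney number. For $d\ge1$ it is enough to use $k\le 2d-2$ and multipliers whose Hessian has at most $d-1$ non-positive eigenvalues on the linearized constraint space. The bound $d-1$ is best possible for every $d\geq 1$.

## 1. Introduction.

Let $I$ and $J=(J_1,\dots,J_n)$ be twice Fréchet differentiable on a real Hilbert space $\mathcal H$, and let $J(y)=0$. All derivatives are evaluated at $y$. Write $\mathcal C$ for the span of the gradients $\nabla J_i$, and put $T=\mathcal C^\perp$. We assume throughout that the set
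$$\Lambda=\Big\{\lambda\in\mathbb R^n: I'+\sum\lambda_iJ_i'=0\Big\}$$
of Lagrange multipliers is nonempty. It is an affine space of dimension $d=n-\dim\mathcal C$. Each $\lambda\in\Lambda$ gives a quadratic form
$$Q_\lambda(h)=\Big(I''+\sum\lambda_iJ_i''\Big)(h,h)=\langle h,A_\lambda h\rangle .$$
The point $y$ is a *strong constrained local minimum* if $I(y+h)>I(y)$ for all small $h\neq0$ with $J(y+h)=0$. We call $y$ a *second order minimum* if this remains true whenever $I$ and $J$ are replaced by functions with the same values and first two derivatives at $y$. These are exactly the minima that a second derivative test can hope to detect.

Building on Maddocks [12], Vogel [17] gave two sufficient conditions for a minimum. Each compares the spectrum of one operator $A_\lambda$ with the negative eigenvalues of a finite matrix, and concludes that $Q_\lambda$ is strongly positive on $T$. Tran and Zhou [16] give general formulas for the index and nullity of a single form under linear constraints. Strong positivity of a single $Q_\lambda$ is the whole story when $d=0$, and also when $d=1$, which in finite dimensions is Finsler's lemma [8]. For $d\ge2$ there are second order minima at which every multiplier fails this test. The classical remedy [9], [11] lets the multiplier depend on the direction $h$, and Arutyunov [3], [4] (see also [5]) showed that in conditions of that kind the index of the multipliers can be bounded in terms of the number of constraints. Such conditions must be checked direction by direction, and so are no longer spectral tests.

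In this paper we extend Vogel's test to one that detects every second order minimum, with no assumption on the gradients or on the spectra. A single multiplier is replaced by a closed $k$-dimensional family. Each member is allowed $k$ extra linear constraints, provided that these are twisted over the family, as the fibres of a Möbius band are over a circle. Theorem 2.1 shows that such a family is sufficient; Vogel's two theorems produce families with $k=0$. The main result, Theorem 3.1, shows that it is also necessary. For $d\ge1$ one may take $k\le2d-2$ and use only multipliers with at most $d-1$ non-positive eigenvalues on $T$, whatever the dimension of $\mathcal H$. Theorem 4.1 shows that $d-1$ cannot be lowered. The new content lies in the case $d\ge 2$.

The closest topological work is that of Agrachev [1] and Agrachev and Lerario [2]. In finite dimensions they compute the homology of a system of quadratic inequalities by a spectral sequence built from the inertia of linear combinations of the forms. In [2] the second differential is found in general, and the higher ones when the inertia is constant, using Stiefel–Whitney classes of eigenbundles. Explicit finite dimensional answers are given for two forms by Lerario [10], and for three forms with smooth determinantal curve by Blekherman and Dunbar [6]. The incidence space and spectral sequence in Lemma 3.3 come from [1], [2]. Our criterion requires neither computing differentials nor assuming constant inertia.

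A form is *strongly positive* on a subspace if it is at least $\epsilon\|h\|^2$ there for some $\epsilon>0$. Let $\hat A_\lambda$ be the compression of $A_\lambda$ to $T$, and let $\nu(\lambda)\le\infty$ be the least codimension in $T$ of a closed subspace on which $Q_\lambda$ is strongly positive. If $\nu(\lambda)$ is finite, then for small $\epsilon>0$ the spectrum of $\hat A_\lambda$ below $\epsilon$ consists of $\nu(\lambda)$ non-positive eigenvalues, counted with multiplicity. Homology and cohomology have coefficients in $\mathbb Z_2$, and $w=1+w_1+\cdots$ is the total Stiefel–Whitney class [13]. A *closed* manifold is smooth, compact and without boundary.

## 2. Twisted families.

We start from the classical direction by direction condition (compare [9], [11]), and include a proof of the form we need.

**Lemma 2.1.** *The point $y$ is a second order minimum if and only if there are a compact convex set $D\subset\Lambda$ and $c>0$ such that*
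$$\max_{\lambda\in D}Q_\lambda(h)\ge c\|h\|^2\qquad\text{for all }h\in T.\tag{2.1}$$
*In that case $I(y+h)\ge I(y)+\frac c4\|h\|^2$ for all small $h$ with $J(y+h)=0$.*

*Proof.* Assume (2.1). If $J(y+h)=0$, then $J'(h)=O(\|h\|^2)$, so $h$ differs from its projection $h_T$ on $T$ by $O(\|h\|^2)$. Expanding $I+\lambda\cdot J$ gives
$$I(y+h)-I(y)=\tfrac12Q_\lambda(h_T)+o(\|h\|^2)$$
uniformly in $\lambda\in D$. Maximizing over $D$ gives the growth estimate. Since (2.1) involves only the first two derivatives, $y$ is a second order minimum.

Now suppose that (2.1) fails for all $D$ and $c$. Fix $\lambda^0\in\Lambda$. The subspace $\Lambda-\lambda^0$ is the orthogonal complement of the range of $J'$; let $q(h)$ be the projection of $J''(h,h)$ on it. Taking for $D$ the ball of radius $j$ about $\lambda^0$, we find unit vectors $h_j\in T$ with
$$Q_{\lambda^0}(h_j)+j|q(h_j)|<1/j.$$
In particular $q(h_j)\to0$. Choose a bounded sequence $v_j\in\mathcal C$ with $2J'(v_j)=q(h_j)-J''(h_j,h_j)$. Put $\rho_j=4^{-j}$ and $y_j=y+\rho_jh_j+\rho_j^2v_j$. Then $J(y_j)=o(\rho_j^2)$, and expanding $I+\lambda^0\cdot J$ shows that
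$$a_j=\max\{I(y_j)-I(y),0\}+\rho_j^3=o(\rho_j^2).$$
Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$, and put $\chi_j(x)=\chi(\|x-y_j\|^2/\rho_j^2)$. For large $j$ these functions have disjoint supports, at distance comparable to $\rho_j$ from $y$, and their $r$-th derivatives are $O(\rho_j^{-r})$. The sums $\sum a_j\chi_j$ and $\sum J(y_j)\chi_j$ over large $j$ are therefore $C^2$, and they vanish at $y$ together with their first two derivatives. Subtract them from $I$ and $J$ respectively. In the new problem the points $y_j$ satisfy the constraints and have smaller values than $y$. $\square$

**Definition.** A *twisted family of dimension $k$* consists of a closed $k$-manifold $M$, a continuous map $\lambda:M\to\Lambda$, a real vector bundle $E$ of rank $k$ over $M$, and bounded linear maps $\psi_m:T\to E_m$, norm continuous in $m$, such that

1. $Q_{\lambda(m)}$ is strongly positive on $\ker\psi_m$ for every $m\in M$;
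2. $\langle w_k(E),[M]\rangle\ne0$.

Condition 1 is the property tested in [12], [16], [17], with $k$ vectors added to the list $\nabla J_1,\dots,\nabla J_n$. It implies $\nu(\lambda(m))\le k$. Condition 2 says that a section of $E$ transverse to zero has an odd number of zeros, and it implies that every continuous section has a zero. A family of dimension $0$ exists exactly when some $Q_\lambda$ is strongly positive on $T$. If $\nu(\lambda(m))=k$ for all $m$, then condition 1 holds automatically when $E_m$ is spanned by the eigenvectors of $\hat A_{\lambda(m)}$ with non-positive eigenvalues and $\psi_m$ is the orthogonal projection.

**Theorem 2.1.** *If a twisted family exists, then $y$ is a second order minimum.*

*Proof.* Give $E$ a metric and fix $m$. Write $h\in T$ as $u+v$, with $u\in\ker\psi_m$ and $v\perp\ker\psi_m$. Condition 1 gives $Q_{\lambda(m)}(h)\ge\epsilon\|u\|^2-C_1\|v\|^2$ for some $\epsilon,C_1>0$. Since $v$ ranges over a finite dimensional space on which $\psi_m$ is injective, there are $C,c>0$ with
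$$Q_{\lambda(m)}(h)+C|\psi_mh|^2\ge c\|h\|^2\qquad(h\in T).$$
With a smaller $c$ this persists near $m$. By compactness, $C$ and $c$ may be taken independent of $m$.

For each $h\in T$, the section $m\mapsto\psi_mh$ vanishes at some point, and there $Q_{\lambda(m)}(h)\ge c\|h\|^2$. Thus (2.1) holds with $D$ the convex hull of $\lambda(M)$. $\square$

For invertible operators the test can be stated in terms of the matrix used in [17]. The next proof is Vogel's argument, with $k$ dimensions left over.

**Theorem 2.2.** *Let $M$ be a closed $k$-manifold and let $\lambda:M\to\Lambda$ be continuous. Suppose that for every $m$ the operator $A=A_{\lambda(m)}$ is invertible, that its negative spectrum consists of $p$ eigenvalues, and that the matrix $B=(\langle\nabla J_i,A^{-1}\nabla J_j\rangle)$ has exactly $p-k$ negative eigenvalues, all counted with multiplicity. Let $\Phi$ and $Z$ be the bundles of negative spectral subspaces of $A$ and $B$. If the degree $k$ part of $w(\Phi)/w(Z)$ is nonzero on $[M]$, then $y$ is a second order minimum.*

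*Proof.* Write $Q=Q_{\lambda(m)}$ and let $\pi$ be the orthogonal projection on $\Phi_m$. For $a\in Z_m$ put $\zeta(a)=A^{-1}\sum a_i\nabla J_i$. Then $Q(\zeta(a))=a\cdot Ba<0$ for $a\neq0$, so $\pi\zeta:Z\to\Phi$ is injective. The bundle $E=\Phi/\pi\zeta(Z)$ has rank $k$, and $w(E)=w(\Phi)/w(Z)$.

Let $\psi_mh$ be the class of $\pi h$ in $E_m$. If $h\in T$ and $\psi_mh=0$, then $h=v+\zeta(a)$ with $v\perp\Phi_m$ and $a\in Z_m$. Since $\langle h,A\zeta(a)\rangle=0$, for some $\epsilon>0$ independent of $h$ we have
$$Q(h)=Q(v)-Q(\zeta(a))\ge\epsilon\big(\|v\|^2+\|\zeta(a)\|^2\big)\ge\tfrac\epsilon2\|h\|^2 .$$
So Theorem 2.1 applies. $\square$

## 3. The converse.

In the lemmas of this section we assume (2.1). We first reduce to finite dimensions, then remove the multipliers with $\nu\ge d$, and finally lower the dimension of the family.

We use the minimax theorem [7] in the following form. If $g(\lambda,u)$ is affine in $\lambda$, ranging over a compact convex subset of $\Lambda$, and convex in $u$, ranging over a convex set, then $\max_\lambda\inf_u g=\inf_u\max_\lambda g$.

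The first lemma is a version of the known principle that only multipliers of finite index matter (compare [3], [4]). Its convexity argument is the usual one for essential numerical ranges.

**Lemma 3.1.** *There are a compact convex set $P\subset D$ and a finite dimensional subspace $F\subset T$ such that (2.1) holds with $P$ in place of $D$, and $Q_\lambda$ is strongly positive on $T\ominus F$ for every $\lambda\in P$.*

*Proof.* For $h\in T$ let $\alpha(h)$ be the affine function $\lambda\mapsto Q_\lambda(h)-c\|h\|^2$. In the finite dimensional space of affine functions on $\Lambda$, consider the closed cone
$$K=\bigcap_F\overline{\alpha(T\ominus F)},$$
where $F$ runs over the finite dimensional subspaces of $T$. The vectors $h$ and $\hat A_\lambda h$, $\lambda\in\Lambda$, span a finite dimensional space, and $\alpha(h+u)=\alpha(h)+\alpha(u)$ for $u\in T$ orthogonal to it. Hence
$$\alpha(h)+z\in\overline{\alpha(T\ominus F)}\qquad(h\in T\ominus F,\ z\in K).$$
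It follows that $K+K\subset K$, so $K$ is convex. Taking $F=0$ and using (2.1), we also get $\max_D(\alpha(h)+z)\ge0$ for all $h\in T$ and $z\in K$.

By the minimax theorem, for each $h$ there is a $\lambda\in D$ with $\alpha(h)(\lambda)+z(\lambda)\ge0$ for all $z\in K$. As $K$ is a cone, $\alpha(h)(\lambda)\ge0$ and $\lambda$ belongs to
$$P=\{\lambda\in D: z(\lambda)\ge0\text{ for all }z\in K\}.$$
This proves (2.1) for $P$.

If no $F$ had the required property, then for each $F$ we could choose a unit vector $u_F\in T\ominus F$ and $\lambda_F\in P$ with $\alpha(u_F)(\lambda_F)<-c/2$. The bounded net $(\alpha(u_F),\lambda_F)$ would have a cluster point $(z,\lambda)\in K\times P$ with $z(\lambda)\le-c/2$. This contradicts the definition of $P$. $\square$

If $d=0$ or $F=0$, then some $Q_\lambda$ is strongly positive on $T$. In the remaining lemmas we assume that $d\ge1$ and $\dim F=N+1\geq1$.

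Let $U\supset P$ be the open set of $\lambda\in\Lambda$ for which $Q_\lambda$ is strongly positive on $T\ominus F$. For $\lambda\in U$ define the Schur complement
$$S_\lambda(f)=\min_{u\in T\ominus F}Q_\lambda(f+u)\qquad(f\in F).$$
We use the same symbol for this form and for its symmetric operator on $F$. The minimizer $u_\lambda(f)$ is linear in $f$ and smooth in $\lambda$, and
$$Q_\lambda(f+u)=S_\lambda(f)+Q_\lambda(u-u_\lambda(f)).$$
Consequently $\nu(\lambda)$ is the number of non-positive eigenvalues of $S_\lambda$, and
$$U_0=\{\lambda\in U:\nu(\lambda)\le d-1\}$$
is open. Moreover, if $S_\lambda$ is positive definite on $W\subset F$, then $Q_\lambda$ is strongly positive on $W\oplus(T\ominus F)$.

By a *twisted family on $F$* we mean a twisted family with $T$, $Q$, $\Lambda$ replaced by $F$, $S$, $U$. Composing its maps $\psi_m$ with the orthogonal projection on $F$ gives a twisted family in the original sense. We write $\mathbb P(F)$ for the projective space of $F$.

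**Lemma 3.2.** *With $t=c/2$, there is a continuous map $s:\mathbb P(F)\to P$ such that $S_{s([f])}(f)\ge t\|f\|^2$ for all $f\neq0$.*

*Proof.* For $\lambda\in P$ the function $u\mapsto Q_\lambda(f+u)$ is convex on $T\ominus F$. The minimax theorem and Lemma 3.1 give
$$\max_{\lambda\in P}S_\lambda(f)=\inf_{u\in T\ominus F}\max_{\lambda\in P}Q_\lambda(f+u)\ge c\|f\|^2 .$$
Thus each point of $\mathbb P(F)$ has a neighborhood on which a constant choice of $s$ works. As a minimum of affine functions, $S_\lambda(f)$ is concave in $\lambda$. The local choices may therefore be combined by a partition of unity. $\square$

**Lemma 3.3.** *There is a twisted family on $F$, of dimension $N$, whose multipliers lie in $U_0$.*

*Proof.* Let $\nu_t(\lambda)$ be the number of eigenvalues of $S_\lambda$ less than $t$. The sets $P_p=\{\lambda\in P:\nu_t(\lambda)\le p\}$ are compact, and $P_{d-1}\subset U_0$. Consider the compact spaces
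$$X=\{(\lambda,[f])\in P\times\mathbb P(F):S_\lambda(f)\ge t\|f\|^2\},\qquad X'=\pi^{-1}(P_{d-1}),$$
where $\pi:X\to P$ is the projection. We use Čech cohomology. Let $\xi$ be the generator of $H^1(\mathbb P(F))$, and also its pullbacks. By Lemma 3.2 the projection $X\to\mathbb P(F)$ has a section, so $\xi^N\ne0$ on $X$. We claim that $\xi^N\neq0$ on $X'$.

Shrinking the components of $f$ that belong to eigenvalues less than $t$ retracts the fibre $\pi^{-1}(\lambda)$ by deformation onto a projective subspace of dimension $N-\nu_t(\lambda)$, empty if this number is $-1$. The $q$-th cohomology of the fibre is thus $\mathbb Z_2$, generated by $\xi^q$, when $\lambda\in P_{N-q}$, and is zero otherwise. Since $\pi$ is proper and $\xi^q$ is a global class, $R^q\pi_*\mathbb Z_2$ is the constant sheaf on $P_{N-q}$, extended by zero. The Leray spectral sequences of $X$ and of $(X,X')$ therefore have second pages
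$$H^p(P_{N-q})\qquad\text{and}\qquad H^p(P_{N-q},\,P_{N-q}\cap P_{d-1}).$$

Consider total degree $p+q=N$. The first group is $H^p(P_p)$. It vanishes for $p\ge d$, because $P_p$ is a compact subset of a $d$-dimensional affine space. The second group vanishes for $p\le d-1$, because then $P_p\subset P_{d-1}$. So the $d$-th step of the Leray filtration is zero in $H^N(X)$, and is the whole group in $H^N(X,X')$. The map $H^N(X,X')\to H^N(X)$ respects these filtrations, and hence is zero. By exactness $H^N(X)\to H^N(X')$ is injective, which proves the claim.

Now $X'$ lies in the manifold
$$O=\{(\lambda,[f])\in U_0\times\mathbb P(F):S_\lambda(f)>0\},$$
so $\xi^N\neq0$ on $O$. By a theorem of Thom [15], every mod 2 homology class is the image of the fundamental class of a closed manifold. Hence there are a closed $N$-manifold $M$ and a continuous map $m\mapsto(\lambda(m),[f(m)])\in O$ with $\langle\xi^N,[M]\rangle=1$. Let $E_m=F/\mathbb Rf(m)$, and let $\psi_m$ be the quotient map. Then $w(E)=(1+\xi)^{-1}$, so $w_N(E)=\xi^N$. Finally, $S_{\lambda(m)}$ is positive on $\ker\psi_m=\mathbb Rf(m)$. $\square$

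**Lemma 3.4.** *If $Y\subset U_0$ is compact, there are linear maps $\ell_\lambda:F\to\mathbb R^{2d-1}$, continuous in $\lambda\in Y$, such that $G_\lambda=S_\lambda+\ell_\lambda^*\ell_\lambda$ is positive definite.*

*Proof.* By compactness there is an $\eta>0$ such that, for $\lambda\in Y$, at most $d-1$ eigenvalues of $S_\lambda$ lie in $(-\infty,\eta]$. Let $\Phi_\lambda$ be the span of the corresponding eigenvectors.

Given $\lambda^1\in Y$, choose $\eta'>\eta$ so that $S_{\lambda^1}$ has no eigenvalue in $(\eta,\eta']$. Over a neighborhood of $\lambda^1$ in $\Lambda$, the eigenvectors with eigenvalues below $\eta'$ span a smooth bundle of rank at most $d-1$, which contains $\Phi_\lambda$. Its unit sphere bundle is empty or has dimension at most $d+(d-2)$. Thus the unit vectors of $\bigcup_{\lambda\in Y}\Phi_\lambda$ are covered by finitely many smooth images of manifolds of dimension at most $2d-2$ in the unit sphere of $F$.

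For $v\ne0$ the map $\ell\mapsto\ell v$ is a submersion. By parametric transversality, almost every linear $\ell:F\to\mathbb R^{2d-1}$ has no zero on these images. Fix such an $\ell$; it is injective on each $\Phi_\lambda$.

Put $\varphi(x)=\max\{\eta-x,0\}$. The range of $\varphi(S_\lambda)$ lies in $\Phi_\lambda$. So $\ell\varphi(S_\lambda)f=0$ implies $\varphi(S_\lambda)f=0$, and then $S_\lambda(f)\ge\eta\|f\|^2$. It follows that $|\ell\varphi(S_\lambda)f|$ is bounded away from zero on the compact set where $\lambda\in Y$, $\|f\|=1$ and $S_\lambda(f)\le0$. We may take $\ell_\lambda=C\ell\varphi(S_\lambda)$ with $C$ large. $\square$

**Lemma 3.5.** *There is a twisted family on $F$, of dimension $2d-2$, whose multipliers lie in $U_0$.*

*Proof.* Take $(M,\lambda,E,\psi)$ from Lemma 3.3, apply Lemma 3.4 to $Y=\lambda(M)$, and put $r=2d-2$. For $\lambda\in Y$ and $u\in\mathbb R^{r+1}$ define the quadratic form
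$$R_\lambda(u)=\min_{f\in F}\big(S_\lambda(f)+|\ell_\lambda f-u|^2\big).$$
The minimum is attained at $f=g_\lambda u$, where $g_\lambda=G_\lambda^{-1}\ell_\lambda^*$.

Let $L$ be the tautological line bundle over $\mathbb{RP}^r$, and let $\tau=w_1(L)$. Over $M\times\mathbb{RP}^r$ the rank $N$ bundle $\operatorname{Hom}(L,E)$ has the continuous section
$$\sigma(m,[u]):u\longmapsto\psi_mg_{\lambda(m)}u .$$
At a zero of $\sigma$, the vector $f=g_{\lambda(m)}u$ lies in $\ker\psi_m$. If $f\neq0$, then $R_{\lambda(m)}(u)\ge S_{\lambda(m)}(f)>0$. If $f=0$, then $R_{\lambda(m)}(u)=|u|^2>0$. So all zeros of $\sigma$ lie in the open set where $R_{\lambda(m)}(u)>0$.

Give $E$ a smooth structure and approximate $\sigma$ by a smooth section transverse to zero. If the approximation is close enough, its zero set $M'$ lies in the same open set. It is a closed $r$-manifold, Poincaré dual to
$$w_N(\operatorname{Hom}(L,E))=\sum_iw_{N-i}(E)\tau^i .$$
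Since $\tau^{r+1}=0$,
$$\langle\tau^r,[M']\rangle=\langle w_N(E)\tau^r,[M\times\mathbb{RP}^r]\rangle=1 .$$

Over $M'$ let $E'=\mathbb R^{r+1}/L$, so that $w_r(E')=\tau^r$. To the point $(m,[u])$ assign the multiplier $\lambda=\lambda(m)$ and the map $\psi'f=\ell_\lambda f \bmod \mathbb Ru$. Suppose that $f\ne0$ and $\psi'f=0$, say $\ell_\lambda f=au$. If $a\neq0$, then
$$S_\lambda(f)\ge R_\lambda(au)=a^2R_\lambda(u)>0.$$
If $a=0$, then $S_\lambda(f)=\langle f,G_\lambda f\rangle>0$. Both conditions of the definition hold. $\square$

**Theorem 3.1.** *Suppose that $J(y)=0$ and that $\Lambda$ is nonempty, of dimension $d$. Put $e=\max\{d-1,0\}$. The following are equivalent.*

*(a) The point $y$ is a second order minimum.*

*(b) There is a twisted family.*

*(c) There is a twisted family of dimension at most $2e$ in which every multiplier satisfies $\nu(\lambda)\le e$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 2.1. If (a) holds, Lemma 2.1 gives (2.1). When $d=0$, or when $F=0$ in Lemma 3.1, a single multiplier gives (c). Otherwise (c) follows from Lemma 3.5. $\square$

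**Corollary 3.1.** *If $d\le1$, then $y$ is a second order minimum if and only if $\nu(\lambda)=0$ for some $\lambda\in\Lambda$. If $d=2$, there is exactly one further possibility: a closed curve of multipliers with $\nu=1$ along which the unit eigenvector for the non-positive eigenvalue of $\hat A_\lambda$, followed continuously, returns with the opposite sign.*

*Proof.* The first statement is contained in Theorem 3.1. A curve as described is a twisted family of dimension $1$, with $E$ the bundle of eigenlines.

Conversely, let $y$ be a second order minimum with $d=2$, and suppose that $\nu$ never vanishes. In the family given by (c), every multiplier has $\nu=1$, so the eigenlines form a line bundle over $M$. If it had a unit section $\phi$, then $Q_{\lambda(m)}(\phi(m))\le0$ would force $\psi_m\phi(m)\neq0$ for all $m$, contrary to condition 2. The line bundle is therefore nontrivial along some loop in $M$. $\square$

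## 4. Examples.

We first show that the bound on $\nu$ in Theorem 3.1 is exact.

**Theorem 4.1.** *For every $d\ge1$ there is a second order minimum in $\mathbb R^{d+1}$, with $d$ quadratic constraints and $\dim\Lambda=d$, for which every twisted family contains a multiplier with $\nu\ge d-1$. In particular, every twisted family has dimension at least $d-1$.*

*Proof.* Use coordinates $(x,z_1,\dots,z_d)$, take $y=0$, and put
$$I=\frac{x^2}{16d}+\Big(\sum z_i\Big)^2-\frac12|z|^2,\qquad J_i=z_i^2+2xz_i .$$
Here $T=\mathbb R^{d+1}$, $\Lambda=\mathbb R^d$ and $Q_\lambda=2(I+\lambda\cdot J)$.

If $J=0$, each $z_i$ is $0$ or $-2x$. At a nonzero solution $x\ne0$, and if the second value occurs $r$ times, then
$$I=\Big(\frac1{16d}+4r^2-2r\Big)x^2>0.$$
By compactness, $I+C|J|>0$ on the unit sphere for large $C$. This is (2.1) with $D$ the ball of radius $C$.

For $|\lambda|\ge\frac12$, put $b=1/(4d)$ and $h(\lambda)=(1,-b\lambda/|\lambda|)$. Then
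$$\tfrac12Q_\lambda(h(\lambda))\le\frac1{16d}+b^2d+b^2|\lambda|-2b|\lambda|\le\frac1{8d}-b|\lambda|\le0 .$$
If a twisted family used only such multipliers, then $m\mapsto\psi_mh(\lambda(m))$ would be a section without zeros. So every twisted family contains a multiplier with $|\lambda|<\frac12$. On the $(d-1)$-dimensional subspace where $x=0$ and $\sum z_i=0$, its form equals $\sum(2\lambda_i-1)z_i^2$, which is negative definite. Hence $\nu(\lambda)\ge d-1$. $\square$

The next example is infinite dimensional, and shows how much a loop of multipliers can gain.

**Example.** Let $\mathcal H$ be the space of locally $H^1$ functions with $u(\theta+\pi)=-u(\theta)$, normed by $H^1(0,\pi)$. Take $y=0$ and
$$I=\int_0^\pi(u'^2-\gamma u^2)\,d\theta,\qquad J_1=\int_0^\pi u^2\cos2\theta\,d\theta,\qquad J_2=\int_0^\pi u^2\sin2\theta\,d\theta .$$
Then $d=2$. For $\lambda=2q(\cos2\phi,\sin2\phi)$ with $q\ge0$, the form $\frac12Q_\lambda$ is that of the Mathieu operator
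$$-\frac{d^2}{d\theta^2}+2q\cos2(\theta-\phi)-\gamma .$$
For $q>0$ its two lowest antiperiodic eigenvalues in $L^2$ are $b_1(q)-\gamma<a_1(q)-\gamma$. They are simple, with eigenfunctions $\mathrm{se}_1(\theta-\phi,q)$ and $\mathrm{ce}_1(\theta-\phi,q)$; see [14, Chapter 28]. Testing with $\sin(\theta-\phi)$ gives $b_1(q)\le1-q$. So for $\gamma\ge1$ no $Q_\lambda$ is strongly positive, and neither theorem of [17] applies to any multiplier.

On the other hand, $a_1(q)=1+q+O(q^2)$ near $0$, and $a_1(q)\to-\infty$ as $q\to\infty$. Thus $a_1$ attains a maximum $a^*>1$ at some $q^*>0$. (Numerically, $a^*$ is about $2.5$.)

Let $\gamma<a^*$. Fix $q=q^*$ and let $\phi$ run over $M=\mathbb R/\pi\mathbb Z$. Let $E_\phi$ be the span of $\mathrm{se}_1(\cdot-\phi,q^*)$, and let $\psi_\phi$ be the $L^2$ projection on it. By antiperiodicity, $E$ is a Möbius band. On $\ker\psi_\phi$ we have both
$$\tfrac12Q_\lambda(u)\ge(a^*-\gamma)\|u\|_{L^2}^2\qquad\text{and}\qquad \tfrac12Q_\lambda(u)\ge\|u'\|_{L^2}^2-C\|u\|_{L^2}^2,$$
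and these together give strong positivity. By Theorem 2.1, $0$ is a second order minimum.

The range $\gamma<a^*$ is exact. The function $u=\mathrm{ce}_1(\cdot,q^*)$ satisfies $J_1(u)=0$ because $a_1'(q^*)=0$, and $J_2(u)=0$ because $u$ is even. For this function $I(u)=(a^*-\gamma)\|u\|_{L^2}^2$, so its multiples rule out a strong minimum when $\gamma\ge a^*$.

**Note.** For $d\geq1$, Theorems 3.1 and 4.1 place the least dimension of twisted families that always suffices between $d-1$ and $2d-2$. By Corollary 3.1 it equals $d-1$ for $d=1,2$. We have not determined it for $d\ge3$.
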